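\documentclass[12pt,a4paper]{amsart}
\usepackage{amsmath,amssymb,amsfonts}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Cp}{\mathbb{C}^{+}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\Mna}{\mathcal{M}_{\mathrm{na}}}
\newcommand{\Mmer}{\mathcal{M}_{\mathrm{mer}}}

\title[Free factorization into nowhere analytic distributions]{Finite free factorizations into nowhere analytic distributions are unique up to finitely supported monotone factors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
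Call a probability distribution on $\R$ nowhere analytic if it is not a point mass and has a positive real analytic density on no interval. We determine when two free convolutions of finitely many such distributions coincide, allowing on each side an extra factor which has rational free $R$-transform or is freely infinitely divisible. The extra factor is unique up to translation. The other factors are unique up to order and finitely many replacements of a distribution $\lambda$ by a monotone convolution $\lambda\rhd\alpha$, or conversely, with $\alpha$ finitely supported. A factor from which no such $\alpha$, other than a point mass, can be removed is unique up to translation. For three nowhere analytic factors we list all cases of non-uniqueness: they come from dihedral groups acting on an annulus.
\end{abstract}

\maketitle

\tableofcontents

\section*{Introduction}

We ask to what extent a free convolution remembers its factors. More precisely, we study the equation
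\begin{equation}\label{eq:main}
\rho\boxplus\mu_1\boxplus\ldots\boxplus\mu_k=\sigma\boxplus\nu_1\boxplus\ldots\boxplus\nu_l
\end{equation}
between probability distributions on $\R$. Here $\rho,\sigma$ play the role of an unknown noise. They are taken from a class $\Mmer$ which contains the freely infinitely divisible distributions and the class $\mathcal{M}_{\mathrm{ratio}}$ of distributions with rational free $R$-transform, studied by M{\l}otkowski~\cite{Mlot}. Inside $\Mmer$ factorization is very flexible: the theorems of Cram\'er and Raikov fail \cite{BV95,BG}, and there are whole families of free deconvolutions \cite{HMSU,Mlot}. Passing to indecomposable factors does not help. Decompositions of Khintchine type exist \cite{CG,Wil}, but even the number of factors is not determined, see Example~\ref{ex:williams}.

We will see that this flexibility is tied to analytic densities. Let $\Mna$ be the class of distributions, other than point masses, which have a positive real analytic density on no interval. It contains all nondegenerate singular distributions, and its elements are freely indecomposable by a theorem of Belinschi~\cite{Bel}. Write $\mu\sim\nu$ if $\nu$ is a translation of $\mu$, and let $\approx$ be the equivalence relation generated by
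\[
\lambda\approx\lambda\rhd\alpha,\qquad\hbox{$\alpha$ finitely supported},
\]
where $\rhd$ is the monotone convolution. Our main result, Theorem~\ref{thm:main}, says that if (\ref{eq:main}) holds with $\rho,\sigma\in\Mmer$ and $\mu_i,\nu_j\in\Mna$ then, after renumbering,
\[
\rho\sim\sigma,\qquad k=l,\qquad \mu_1\approx\nu_1,\ \ldots,\ \mu_k\approx\nu_k.
\]
The number of factors is finite but arbitrary, and nothing is assumed about moments or supports. Under the same assumptions we also obtain:
\begin{itemize}
\item uniqueness up to translation of every factor which is not of the form $\lambda\rhd\alpha$ with $\alpha$ finitely supported and nondegenerate (Theorem~\ref{thm:main}),
\item a necessary and sufficient condition for (\ref{eq:main}) to hold up to translation, in terms of indicator functions of subgroups of a fundamental group (Theorem~\ref{thm:criterion}),
\item the complete list of solutions with $k\le3$ (Theorem~\ref{thm:three}), which shows that $\approx$ can be replaced by $\sim$ for $k\le2$, but not for $k=3$.
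\end{itemize}
For $k\ge4$ we do not give an explicit list.

Recovering several unknown factors is known as blind free deconvolution. Ying~\cite{Ying} treated it numerically for one-parameter families of finitely supported distributions; for the case of a known factor see~\cite{ATV}. For finitely supported factors, the algebraic curve behind their free convolution is studied in \cite[Section~10.2]{Wat}. The use of monodromy for such questions goes back to the work on polynomials of Ritt~\cite{Ritt}, Fried~\cite{Fried}, and Pakovich and Muzychuk~\cite{PM}, see \cite{NW} for finite Blaschke products. The Cauchy transforms considered here need not be coverings in any sense, and much of our work consists in showing that (\ref{eq:main}) forces a covering structure.

Here is the plan. Section~\ref{sec:classes} contains the definitions and the main theorem. In Section~\ref{sec:iversen} we set up monodromy for maps under which only a dense set of paths can be lifted. In Section~\ref{sec:minimal} we use nowhere analyticity to split (\ref{eq:main}) into relations whose terms are linked by proper correspondences. In Section~\ref{sec:group} these correspondences turn out to be algebraic, and we attach a group to them. In Section~\ref{sec:tree} we let this group act on a tree, and read the monotone factors off the stabilizers. The last section treats three factors and gives examples.

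\section{The classes $\Mna$ and $\Mmer$}\label{sec:classes}

For a distribution $\mu$ and for $x$ in the upper half-plane $\Cp$ put
\[
G_\mu(x):=\int_\R\frac{\mu(dt)}{x-t},\qquad H_\mu(x):=\frac{1}{G_\mu(x)}.
\]
We recall some facts from \cite{BV93}. For every holomorphic $H:\Cp\to\Cp$ the ratio $H(x)/x$ has a nontangential limit at $\infty$, and $H$ is of the form $H_\mu$ if and only if this limit is $1$. The function $H_\mu$ is injective near $\infty$ in every nontangential cone, and on a truncated cone it has a right inverse $K_\mu(z)=z+o(z)$. In the notation of \cite{Mlot}, $K_\mu(z)=z+zR_\mu(1/z)$. The free convolution and Muraki's monotone convolution \cite{Mur} satisfy
\begin{equation}\label{eq:K}
K_{\mu\boxplus\nu}(z)=K_\mu(z)+K_\nu(z)-z,\quad
H_{\mu\rhd\nu}=H_\mu\circ H_\nu,\quad
K_{\mu\rhd\nu}=K_\nu\circ K_\mu.
\end{equation}
We have $\mu\sim\nu$ if and only if $K_\mu-K_\nu$ is a real constant.

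Proper holomorphic self-maps of $\Cp$ are rational: in the disc model they are the finite Blaschke products. The map $H_\alpha$ is proper of degree $n$ if and only if $\alpha$ is supported on exactly $n$ points, and then
\begin{equation}\label{eq:finite}
H_\alpha(x)=x-u-\sum_{j=1}^{n-1}\frac{w_j}{x-t_j},\qquad u,t_j\in\R,\quad w_j>0.
\end{equation}

\begin{definition}
A distribution $\mu$ belongs to $\Mmer$ if $K_\mu$ extends to a meromorphic function on $\Cp$. It belongs to $\Mna$, and is called \textit{nowhere analytic}, if it is not a point mass and there is no open interval on which $\mu$ is absolutely continuous with a positive real analytic density. It is \textit{reduced} if $\mu=\lambda\rhd\alpha$, with $\alpha$ finitely supported, implies that $\alpha$ is a point mass.
\end{definition}

Clearly $\mathcal{M}_{\mathrm{ratio}}\subseteq\Mmer$, and the freely infinitely divisible distributions belong to $\Mmer$ by \cite{BV93}.

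\begin{remark}\label{rem:copies}
If $\alpha$ is supported on $n$ points then partial fractions give
\[
\lambda\rhd\alpha=\int_\R\ \sum_{H_\alpha(x)=y}\frac{\delta_x}{H_\alpha'(x)}\ \lambda(dy).
\]
The poles $t_j$ cut $\R$ into $n$ intervals, each mapped by $H_\alpha$ increasingly onto $\R$. So $\lambda\rhd\alpha$ consists of $n$ analytically distorted copies of $\lambda$, placed side by side. In particular $\lambda\in\Mna$ implies $\lambda\rhd\alpha\in\Mna$. We also see that a distribution is reduced if it has exactly one atom, or if its support is an interval other than $\R$.
\end{remark}

\begin{theorem}\label{thm:main}
Assume that (\ref{eq:main}) holds with $k,l\ge0$, $\rho,\sigma\in\Mmer$ and $\mu_i,\nu_j\in\Mna$. Then $\rho\sim\sigma$, $k=l$, and the $\nu_j$ can be renumbered so that for every $i$:
\begin{enumerate}
\item $\mu_i\approx\nu_i$,
\item if $\mu_i$ or $\nu_i$ is reduced then $\mu_i\sim\nu_i$,
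\item if $\mu_i$ or $\nu_i$ is finitely supported then both are, with the same number of atoms.
\end{enumerate}
\end{theorem}

The proof will be completed in Section~\ref{sec:tree}. We start with two classical properties of the functions $H=H_\mu$.

\begin{lemma}\label{lem:sum}
For $z\in\Cp$ we have $\sum_{H(x)=z}\im x\le\im z$.
\end{lemma}

\begin{proof}
If $a_1,\ldots,a_n$ are distinct solutions then, by the Schwarz lemma,
\[
\left|\frac{H(x)-z}{H(x)-\overline z}\right|^2\le\prod_{j=1}^n\left|\frac{x-a_j}{x-\overline a_j}\right|^2.
\]
For $x=\ii y$, $y\to\infty$, the two sides are $1-4y^{-1}\im z$ and $1-4y^{-1}\sum_j\im a_j$, up to $o(1/y)$.
\end{proof}

\begin{lemma}\label{lem:ends}
If $\xi:[0,T)\to\Cp$ is continuous and $H(\xi(t))$ has a limit in $\Cp$ as $t\to T$, then $\xi(t)$ has a limit in $\Cp\cup\R$.
\end{lemma}

\begin{proof}
The cluster set of $\xi$ is connected and meets $\Cp$ in a discrete set. So it is a point of $\Cp$, or a connected subset of $\R\cup\{\infty\}$. Koebe's lemma excludes a nondegenerate arc, as $H$ is not constant. Lindel\"of's theorem excludes the point $\infty$, as $H(\ii y)\to\infty$. For both results see \cite[Chapter~9]{Pom}.
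\end{proof}

\section{The Iversen property}\label{sec:iversen}

Let $p:V\to U$ be a nonconstant holomorphic map from a (connected) Riemann surface to a plane domain. By a \textit{lift} of a path we mean a lift which avoids the critical points of $p$; it is determined by its initial point. We give paths the uniform metric. The paths in $U$ with a prescribed initial point, or with prescribed end points, form a Baire space. Those which lift from a given $s\in V$ form an open subset, on which the lift varies continuously.

The following notion is classical, see \cite{Sto}. We prove what we need.

\begin{definition}
The map $p$ has the \textit{Iversen property} if for every domain $W\subseteq U$ each component of $p^{-1}(W)$ has dense image in $W$.
\end{definition}

\begin{lemma}\label{lem:local}
Assume that this condition holds for arbitrarily small connected open neighbourhoods $W$ of every point of $U$ outside a closed discrete set. Then, for every noncritical $s\in V$, the paths which lift from $s$ are dense among the paths starting at $p(s)$. Moreover, $p$ has the Iversen property.
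\end{lemma}

\begin{proof}
After a small change, a given path consists of a short piece which lifts, followed by a path avoiding the exceptional set. Cover the latter by a chain $W_1,\ldots,W_n$ of small neighbourhoods as in the assumption. Every component of $p^{-1}(W_j)$ contains a noncritical point over $W_j\cap W_{j+1}$, and stays connected when the critical points are removed. Passing through such components one by one we get a path in $V$ whose projection is close to the given path. The last assertion follows by applying this to paths in $W$.
\end{proof}

\begin{lemma}\label{lem:monodromy}
Assume that $p$ has the Iversen property. For all $b$ in a residual subset of $U$, the loops at $b$ which lift in both directions from every point of $p^{-1}(b)$ are dense among the loops at $b$, and they induce a transitive group of permutations of $p^{-1}(b)$. All these fibres have the same cardinality, and no fibre of $p$ is larger.
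\end{lemma}

\begin{proof}
Remove from $U$ the critical values and the nowhere dense sets $W\setminus p(V')$, where $W\subseteq U$ is a rational disc and $V'$ is a component of $p^{-1}(W)$. If a path ends at one of the remaining points then the previous construction can keep the end point fixed. Fibres are countable. So, by Baire's theorem, a dense set of paths between two remaining points lifts in both directions from all points of the two fibres, and each such path gives a bijection between them. For $s,s'\in p^{-1}(b)$ the loops which lift to a path from $s$ to $s'$ form a nonempty open set, whence transitivity. No fibre is larger because $p$ is an open map.
\end{proof}

We call this permutation group the \textit{monodromy group} of $p$. The word \textit{generic} will mean: outside a meagre set.

Let $p$ have the Iversen property. A \textit{root over $p$} is a holomorphic map $\xi:V\to\Cp$ such that $H_\mu\circ\xi=f\circ p$ for some distribution $\mu$ and some nonconstant holomorphic $f:U\to\Cp$. Let $\Sigma$ be the normalization of the irreducible component of
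\[
\{(u,x)\in U\times\Cp: f(u)=H_\mu(x)\}
\]
which contains the image of $(p,\xi)$. Denote its coordinates by $q$ and $x$, so that $(q,x):\Sigma\to U\times\Cp$ is proper, and let $r:V\to\Sigma$ be the induced map.

The set $r(V)$ is dense in $\Sigma$. Indeed, take a path in $\Sigma$ which starts at $r(s)$, with $s$ noncritical, and avoids the critical points of $q$, and approximate its projection by paths which lift from $s$. It follows that $q$ has the Iversen property, and that for generic $b$ the function $x$ maps $q^{-1}(b)$ bijectively onto $\xi(p^{-1}(b))$. The cardinality of this set will be called the \textit{degree} of $\xi$. By uniqueness of lifts under $q$, the monodromy group of $p$ acts transitively on $\xi(p^{-1}(b))$, compatibly with $\xi$.

\begin{lemma}\label{lem:proper}
If $\xi$ has finite degree then $q$ is proper. In particular, $\xi(p^{-1}(C))$ is relatively compact in $\Cp$ for every compact $C\subseteq U$.
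\end{lemma}

\begin{proof}
Fix $u_0\in U$. By Lemma~\ref{lem:monodromy}, close to a small circle around $u_0$ there is a loop $\gamma$ which lifts from all points of a generic fibre of $q$. As no fibre is larger, $q^{-1}(\gamma)$ is the union of these lifts, hence compact. Let $D$ be the component of $\mathbb{C}\setminus\gamma$ containing $u_0$. Let $O$ be the complement in $\Cp$ of a compact disc containing $x(q^{-1}(\gamma))$. The set $x(q^{-1}(D))\cap O$ is open, and it is closed in $O$ because $(q,x)$ is proper. It is not the whole of $O$, since $H_\mu$ is unbounded on $O$ while $f$ is bounded on $D$. So it is empty, and $q^{-1}(D)$ is relatively compact.
\end{proof}

\begin{lemma}\label{lem:neumann}
Let $\xi_1,\ldots,\xi_m$ be roots over $p$ and $c_1,\ldots,c_m\in\R$, and assume that $\sum_jc_j\xi_j$ is constant on the fibres of $p$. Let $J$ be the set of those $j$ for which $\xi_j$ has infinite degree. Then $\Phi:=\sum_{j\in J}c_j\xi_j$ is a real constant.
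\end{lemma}

\begin{proof}
Let $s$ lie over a generic point. The elements of the monodromy group which fix $\xi_j(s)$ for all $j\notin J$ form a subgroup $M$ of finite index, and $\Phi(gs)=\Phi(s)$ for $g\in M$. Fix $\delta>0$. For $j\in J$, Lemma~\ref{lem:sum} shows that $\{g\in M:\im\xi_j(gs)\ge\delta\}$ is a finite union of cosets of the stabilizer of $\xi_j(s)$, which has infinite index in $M$. By B.~H.~Neumann's lemma \cite{Neu}, no group is covered by finitely many cosets of subgroups of infinite index. Hence $|\im\Phi(s)|\le\delta\sum_j|c_j|$. So $\im\Phi$ vanishes on a dense subset of $V$.
\end{proof}

\section{Minimal relations}\label{sec:minimal}

From now on $\mu_1,\ldots,\mu_m\in\Mna$, $m\ge1$, and we write $H_i,K_i$ for $H_{\mu_i},K_{\mu_i}$.

\begin{definition}
A \textit{relation} is an identity
\begin{equation}\label{eq:relation}
\sum_{i=1}^m\varepsilon_iK_i=h,\qquad\varepsilon_i=\pm1,
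\end{equation}
on a truncated cone, where $h$ is meromorphic on $\Cp$. It is \textit{minimal} if no nonempty proper subsum extends meromorphically to $\Cp$.
\end{definition}

If a subsum extends then so does the complementary one. Therefore the terms of every relation can be partitioned into minimal relations.

Let $S$ be the normalization of the irreducible component of the curve
\[
\{(x_1,\ldots,x_m)\in(\Cp)^m: H_1(x_1)=\ldots=H_m(x_m)\}
\]
which contains the points $(K_1(z),\ldots,K_m(z))$. Let $p_i:S\to\Cp$ be the coordinates and $\pi:=H_i\circ p_i$. The map $(p_1,\ldots,p_m)$ is proper, and it is injective outside a discrete set. By analytic continuation, (\ref{eq:relation}) gives $\sum_i\varepsilon_ip_i=h\circ\pi$ on $S$.

\begin{proposition}\label{pro:minimal}
If (\ref{eq:relation}) is minimal then $h$ is a real constant, $\sum_i\varepsilon_i=0$, and all the maps $p_i$ are proper. If one of the $\mu_i$ is finitely supported then all are, and each number of atoms occurs equally often with both signs.
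\end{proposition}

\begin{proof}
Consider pairs $(U,V)$, where $U\subseteq\Cp$ is a domain and $V$ is a component of $\pi^{-1}(U)$, ordered by inclusion. Call a pair a \textit{gap} if $\pi(V)$ is not dense in $U$. Let $V_i$ be the component of $H_i^{-1}(U)$ containing $p_i(V)$. Call $i$ \textit{passive} if $H_i:V_i\to U$ is bijective, and \textit{active} otherwise. A passive index stays passive in smaller pairs. If all indices are passive then $\pi(V)=U$, so every gap has an active index.

\smallskip
\textit{Step 1: if $i$ is active in every gap contained in a pair $(U,V)$, then $p_i:V\to V_i$ has the Iversen property.}

Let $W\subseteq V_i$ be a disc on which $H_i$ is injective, and $U':=H_i(W)$. Then $W$ is a component of $H_i^{-1}(U')$. So each component $V'$ of $V\cap p_i^{-1}(W)$ gives a pair $(U',V')$ in which $i$ is passive. This pair is not a gap, i.e. $p_i(V')$ is dense in $W$. Now apply Lemma~\ref{lem:local}.

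\smallskip
In Steps 2 and 3 we assume that gaps exist, and fix a gap $(U,V)$ with the least number of active indices. Let $I$ be its set of active indices; every smaller gap has the same set. On $V$ we have
\begin{equation}\label{eq:g}
\sum_{i\in I}\varepsilon_ip_i=g\circ\pi,\qquad\hbox{where}\quad g:=h-\sum_{j\notin I}\varepsilon_j(H_j|_{V_j})^{-1}
\end{equation}
is meromorphic on $U$.

\smallskip
\textit{Step 2: if $(U',V')$ is a gap contained in $(U,V)$, then $g$ takes a real value in $U'$.}

Let $C$ be the countable set of the poles of $h$ and the critical values of all $H_i$. Fix $s\in V'$ with $\pi(s)\notin C$, and consider paths $\gamma:[0,1]\to U'$ starting at $\pi(s)$. For rational $t\in(0,1]$ let $P_t$ be the open set of those $\gamma$ for which $\gamma|_{[0,t]}$ lifts under $\pi$ from $s$. If $i\in I$ and $\gamma|_{[0,t]}$ lifts under $H_i$ from $p_i(s)$, then $\gamma\in\overline{P_t}$, by Step~1 for $(U',V')$ and Lemma~\ref{lem:local}.

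By Baire's theorem there is a path $\gamma$ which ends outside $\overline{\pi(V')}$, avoids $C$, and belongs to no $\partial P_t$. Its maximal lift $\widetilde\gamma$ is defined on some $[0,T)$, $T\le1$. Let $i\in I$. If $p_i(\widetilde\gamma(t))$ had a limit in $\Cp$ as $t\to T$, then the lift under $H_i$ would exist on $[0,t]$ for a rational $t\ge T$. This would give $\gamma\in P_t$, which is false. By Lemma~\ref{lem:ends} the limit is real, and $g(\gamma(T))\in\R$ by (\ref{eq:g}).

\smallskip
\textit{Step 3: $g$ is a real constant.}

By Step~2 it suffices to exclude that $g$ is nonconstant, so suppose it is. Removing its poles and critical points does not disconnect $U$. Hence the open set $U\setminus\overline{\pi(V)}$ has a boundary point $z_1\in U$ near which $g$ is conformal. Every connected open neighbourhood of $z_1$ in $U$ carries a gap contained in $(U,V)$, so $g(z_1)\in\R$. Passing to such a gap we may assume that $g$ maps $U$ conformally onto a disc with real centre.

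The arc $\ell:=g^{-1}(\R)$ divides $U$ into two halves, and by Step~2 no gap contained in $(U,V)$ lies over a half. So the open set $\pi(V)$ is dense in each half which it meets. Therefore it lies in one half $U^*$, and $\pi:V\to U^*$ has the Iversen property. By (\ref{eq:g}) and Lemma~\ref{lem:neumann}, some $p_i$, $i\in I$, is a root of finite degree over this map. By Step~1, $p_i(V)$ is dense in $V_i$, so $H_i(V_i)\subseteq U^*$. The surface $\Sigma$ of this root is thus $V_i$, and $H_i:V_i\to U^*$ is proper by Lemma~\ref{lem:proper}.

The domain $V_i$ is simply connected by the argument principle, so this proper map has finitely many critical points. Hence it has an inverse branch $\xi$ on a one-sided neighbourhood of a subarc of $\ell$. As $z$ approaches this subarc, $\xi(z)$ has no cluster point in $\Cp$, for such a point would lie in $V_i$ and be mapped to $\ell$. By the reflection principle $\xi$ continues across the subarc, with values in $\R\cup\{\infty\}$ on it. Inverting $\xi$ at a regular point, we see that $H_i$ continues analytically across a real interval, with values in $\Cp$. By Stieltjes inversion $\mu_i$ has a positive analytic density there, a contradiction.

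\smallskip
\textit{Step 4: the maps $p_i$ are proper.}

If gaps exist then Step~3 and minimality give $I=\{1,\ldots,m\}$, so $h=g$ is a real constant. Thus, whether gaps exist or not, every index is active in every gap. By Step~1 each $p_i:S\to\Cp$ has the Iversen property. All the $p_j$ are roots over $p_i$, and $p_i$ itself has degree one. By Lemma~\ref{lem:neumann} and minimality they all have finite degree. Since $(p_1,\ldots,p_m)$ is proper, Lemma~\ref{lem:proper} shows that $p_i$ is proper.

\smallskip
\textit{Step 5: conclusion.}

Suppose that no $\mu_i$ is finitely supported and that there is no gap. Then $\pi:S\to\Cp$ has the Iversen property. Each $p_i$ has infinite degree over $\pi$, as otherwise $H_i$ would be proper. So $h$ is a real constant by Lemma~\ref{lem:neumann}.

Suppose that some $\mu_i$ is finitely supported. Then $\pi$ is proper, and so is every $H_j$; denote its degree by $n_j\ge2$. By (\ref{eq:finite}) the solutions of $H_j(x)=z$ add up to $z$ plus a real constant. Summing the relation over the fibres of $\pi$ we get $h(z)=az+a'$ with $a,a'\in\R$. Now continue (\ref{eq:relation}) $n$ times around the circle $\R\cup\{\infty\}$, which $H_j$ covers $n_j$ times. The branch $K_j$ returns to itself if $n_j\mid n$, and otherwise becomes a branch which is finite at $\infty$. Hence $\sum_{n_j\mid n}\varepsilon_j=a$ for all $n\ge1$. Taking $n=1$ we get $a=0$, and then $\sum_{n_j=n}\varepsilon_j=0$ by induction.

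In all cases $h$ is a real constant, and $K_i(z)=z+o(z)$ gives $\sum_i\varepsilon_i=0$.
\end{proof}

\section{The group of a relation}\label{sec:group}

In this section and in Subsection~\ref{subsec:tree} we assume only that all the maps $p_i:S\to\Cp$ are proper.

\begin{lemma}\label{lem:algebraic}
Let $f_1,\ldots,f_n:Y\to\Cp$ be proper holomorphic maps on a Riemann surface, jointly injective outside a discrete set. Then every $f_j$ is an algebraic function of $f_1$, and $f_1$ has finitely many critical points.
\end{lemma}

\begin{proof}
Replace $\Cp$ by the unit disc and put $d:=\deg f_1$. Let $e_k(x)$ be the $k$th elementary symmetric function of the values of $f_j$ on $f_1^{-1}(x)$. It is bounded and holomorphic. As $|x|\to1$, the moduli of these values tend to $1$. Hence $e_d$ is a finite Blaschke product, and $e_k=e_d\overline{e_{d-k}}$ almost everywhere on the circle. So $e_k$ is continued to the exterior by $e_d(x)\overline{e_{d-k}(1/\overline x)}$, and it is rational. This proves the first claim. Consequently, outside finitely many fibres of $f_1$, each $f_j$ is locally a holomorphic function of $f_1$. There $f_1$ must be locally injective.
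\end{proof}

Let $E$ be the finite set of values of $\pi$ at the critical points of $p_1,\ldots,p_m$, and put
\[
X_i^\circ:=\{x\in\Cp:H_i(x)\notin E,\ H_i'(x)\ne0\},\qquad S^\circ:=p_i^{-1}(X_i^\circ).
\]
The set $S^\circ$ consists of the noncritical points of $\pi$ outside $\pi^{-1}(E)$, so it does not depend on $i$. The maps $p_i:S^\circ\to X_i^\circ$ are finite unbranched coverings. Let $B^\circ$ be the quotient of $S^\circ$ by the equivalence relation generated by $p_i(s)=p_i(s')$, $1\le i\le m$.

Call the image of a holomorphic section $W\to S^\circ$ of $\pi$, where $W$ is a disc, a \textit{sheet}. Two sheets over $W$ are equal or disjoint, and if $D$ is a sheet then $p_i^{-1}(p_i(D))$ is a union of sheets. So the saturation of $D$ is a disjoint union of sheets, and two of its points are equivalent if and only if they have the same image under $\pi$. It follows that $B^\circ$ is a Hausdorff Riemann surface, that
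\[
S^\circ\to X_i^\circ\to B^\circ
\]
are coverings, and that $\pi$ descends to a map $\zeta:B^\circ\to\Cp$. The second covering may be infinite.

The points $(K_1(\ii y),\ldots,K_m(\ii y))$, with $y$ large, form a curve in $S^\circ$, which we call the \textit{principal ray}. Take the base point on this ray; moving it along the ray changes nothing. Put
\[
\Gamma:=\pi_1(B^\circ),\qquad\Gamma_i:=\pi_1(X_i^\circ)\subseteq\Gamma.
\]
Each $\Gamma_i$ contains $\pi_1(S^\circ)$ with finite index. Moreover, the $\Gamma_i$ generate $\Gamma$. Indeed, the map from $S^\circ$ onto the covering associated with $\langle\Gamma_1,\ldots,\Gamma_m\rangle$ factors through every $p_i$, and so through $B^\circ$.

\begin{proposition}\label{pro:indicator}
The sum $\sum_i\varepsilon_iK_i$ is a real constant if and only if
\begin{equation}\label{eq:indicator}
\sum_{i=1}^m\varepsilon_i\one_{\Gamma_i}=0\quad\hbox{on }\Gamma.
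\end{equation}
\end{proposition}

\begin{proof}
Put $\Phi:=\sum_i\varepsilon_ip_i$ and take the base point over $\ii y$. Let $s$ be the end of the lift of $\gamma\in\Gamma$ to $S^\circ$. If $\gamma\in\Gamma_i$ then $p_i(s)=K_i(\ii y)$. Otherwise $\im p_i(s)\le y-\im K_i(\ii y)$ by Lemma~\ref{lem:sum}. So, uniformly in $\gamma$,
\[
\im\Phi(s)=y\sum_i\varepsilon_i\one_{\Gamma_i}(\gamma)+o(y),\qquad y\to\infty.
\]
This proves necessity.

By Lemma~\ref{lem:algebraic}, $S$ is the interior of a compact bordered surface. By reflection the $p_i$ extend to the border, where they are real, apart from simple poles. Near a pole of $p_i$ we have $\Phi=cp_i+O(1)$ with $c\in\R$. This pole is a limit of points $s$ with $p_i(s)=K_i(\ii y)$, and these are ends of lifts as above. So (\ref{eq:indicator}) gives $c=0$. Then $\Phi$ has no pole and is real on the border, hence it is a real constant.
\end{proof}

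\begin{theorem}\label{thm:criterion}
Let $\rho,\sigma\in\Mmer$ and $\mu_i,\nu_j\in\Mna$. Give the $\mu_i$ the sign $+1$ and the $\nu_j$ the sign $-1$. The two sides of (\ref{eq:main}) agree up to translation if and only if $\rho\sim\sigma$ and the list $\mu_1,\ldots,\mu_k,\nu_1,\ldots,\nu_l$ can be partitioned into families, for each of which the maps $p_i$ are proper and (\ref{eq:indicator}) holds.
\end{theorem}

\begin{proof}
By (\ref{eq:K}), equation (\ref{eq:main}) says that
\[
\sum_iK_{\mu_i}(z)-\sum_jK_{\nu_j}(z)=(k-l)z+K_\sigma(z)-K_\rho(z).
\]
This is a relation. Split it into minimal ones and apply Propositions~\ref{pro:minimal} and~\ref{pro:indicator}. In particular, the left side is a real constant and $k=l$, so $\rho\sim\sigma$. Conversely, (\ref{eq:indicator}) at the unit element gives $k=l$, and the left side is a real constant by Proposition~\ref{pro:indicator}.
\end{proof}

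\subsection{Disc subgroups}

Let $\mathcal{S}$ be the family of subgroups of $\Gamma$ commensurable with $\Gamma_1$. It is invariant under conjugation by each $\Gamma_i$, hence by $\Gamma$.

Every $s\in S\setminus S^\circ$ has a punctured neighbourhood in $S^\circ$ which is a component of the preimage of a punctured disc under $\pi$, and covers this disc finitely. Its image in $B^\circ$ is then a punctured disc of the same kind for $\zeta$. Filling in all these punctures we get a Riemann surface $B$, to which $\zeta$ extends. A loop around such a puncture has a power in a conjugate of $\pi_1(S^\circ)$, hence a power in every $A\in\mathcal{S}$. So the covering of $B^\circ$ associated with $A\in\mathcal{S}$ extends to a branched covering $B_A\to B$.

We have $B_{\Gamma_i}=\Cp$, because all points of $\Cp\setminus X_i^\circ$ get filled in and $\Cp$ has no further punctures. Hence the surjection $\Gamma\to\pi_1(B)$ kills every $\Gamma_i$, and $B$ is simply connected. As it carries the nonconstant map $\zeta$ into $\Cp$, it is conformally a disc. Both $\zeta$ and the image of the principal ray in $B$ lift to every $B_A$, the latter from the base point.

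\begin{definition}
We call $A\in\mathcal{S}$ a \textit{disc subgroup} if $B_A$ is simply connected. It \textit{represents} a distribution $\mu$ if some conformal identification $B_A=\Cp$ turns $\zeta$ into $H_\mu$, and the principal ray into $K_\mu(\ii y)$ for large $y$.
\end{definition}

Thus $\Gamma_i$ represents $\mu_i$. Two such identifications differ by an automorphism of $\Cp$ which is asymptotic to the identity at $\infty$, so $\mu$ is determined by $A$ up to translation.

\begin{lemma}\label{lem:represent}
Let $A\subseteq A'$ belong to $\mathcal{S}$ and let $A$ be a disc subgroup. Then so is $A'$. If one of them represents a distribution, then $A'$ and $A$ represent $\lambda$ and $\lambda\rhd\alpha$ respectively, for some $\lambda$ and some $\alpha$ supported on $[A':A]$ points.
\end{lemma}

\begin{proof}
The map $\phi:B_A\to B_{A'}$ is proper of degree $[A':A]$, hence onto in real homology. So the open surface $B_{A'}$ is simply connected, and $\phi$ is a finite Blaschke product.

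If $A$ represents a distribution, choose the coordinate on $B_{A'}$ so that $\phi(x)=x+O(1)$ at $\infty$. If $A'$ does, then the principal ray in $B_A$ tends to a pole of $\phi$. Choose the coordinate on $B_A$ so that this pole is $\infty$ and $\phi(x)=x+O(1)$. In both cases $\phi=H_\alpha$, and both principal rays have the form $\ii y+o(y)$. Since $\zeta=\ii y$ on these rays, $\zeta$ is a reciprocal Cauchy transform in both coordinates.
\end{proof}

\section{Monotone factors}\label{sec:tree}

We now join any two of the groups $\Gamma_i$ by a chain of disc subgroups. The intersection $\Gamma_i\cap\Gamma_j$ will not do in general, as Section~\ref{sec:three} shows.

Enumerate the discrete set $B\setminus B^\circ$ as $b_1,b_2,\ldots$ along an exhaustion of $B$ by discs. Join the base point to these points by arcs, compatible with the exhaustion and disjoint except for the origin. The corresponding loops $g_1,g_2,\ldots$ generate $\Gamma$. For $A\in\mathcal{S}$ we identify the fibre of $B_A$ over the base point with $\Gamma/A$; every $g_k$ has finite orbits on it. The part of $B_A$ over a disc of the exhaustion retracts onto the preimage of the arcs in this disc. Therefore
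\begin{equation}\label{eq:homology}
H_1(B_A;\R)\cong Z(A):=\Big\{(f_k)\in\bigoplus_k(g_k-1)\R[\Gamma/A]:\ \sum_kf_k=0\Big\}.
\end{equation}
Here $\R[\Gamma/A]$ is the space of finitely supported functions, and $f_k$ lists the coefficients of the edges over the $k$th arc. The condition $f_k\in(g_k-1)\R[\Gamma/A]$ says that $f_k$ has sum zero on each orbit of $g_k$. In particular, $A$ is a disc subgroup if and only if $Z(A)=0$.

\subsection{An action on a tree}\label{subsec:tree}

We need the following combination of Manning's bottleneck criterion \cite[Theorem~4.6]{Man}, which gives the first conclusion, and a theorem of Kr\"on and M\"oller \cite{KM}, which derives the second from the first.

\begin{theorem}\label{thm:quoted}
Let $\Omega$ be a connected locally finite graph and $G$ a closed, vertex-transitive group of its automorphisms. Assume that there is a constant $C$ such that every path between two vertices passes within distance $C$ of the midpoint of any geodesic between them. Then $\Omega$ is quasi-isometric to a tree, and $G$ acts on a tree without inversions, with compact open stabilizers of vertices and edges.
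\end{theorem}

We will verify the assumption by splitting a boundary map equivariantly. This idea comes from the theory of groups of cohomological dimension one, cf.~\cite{Dun}.

\begin{proposition}\label{pro:tree}
The group $\Gamma$ acts on a tree without inversions, with all stabilizers of vertices and edges in $\mathcal{S}$.
\end{proposition}

\begin{proof}
Let $\Omega$ be the graph on $\Gamma/\Gamma_1$ in which $g\Gamma_1$ is joined to $gh\Gamma_1$ for $g\in\Gamma$ and $h\in\bigcup_i\Gamma_i\setminus\Gamma_1$. It is connected, and it is locally finite because the conjugates of the $\Gamma_i$ are commensurable. Let $o$ be the vertex $\Gamma_1$ and let $G$ be the closure of the image of $\Gamma$ in $\mathrm{Aut}(\Omega)$. The preimage in $\Gamma$ of a compact open subgroup of $G$ belongs to $\mathcal{S}$, so it suffices to verify the assumption of Theorem~\ref{thm:quoted}. The images of the $\Gamma_i$ are relatively compact and generate a dense subgroup, so $G$ is unimodular. Normalize the Haar measure so that the stabilizer of $o$ has measure $1$.

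Let $\mathcal{A}$ be the space of locally constant, compactly supported real functions on $G$. Put $(L_kf)(g):=f(g_kg)$ and $\mathcal{A}_k:=(L_k-1)\mathcal{A}$. Every $f\in\mathcal{A}$ is right invariant under the pointwise stabilizer $N$ of some finite nonempty set of vertices. We have $G/N=\Gamma/A$, where $A$ is a finite intersection of conjugates of $\Gamma_1$. Since $g_k$ has finite orbits on this set, $L_k-1$ is bijective on $\mathcal{A}_k$. Since the $g_k$ generate $\Gamma$, the summation map $\bigoplus_k\mathcal{A}_k\to\mathcal{A}$ has image $\{f:\int f=0\}$. Let $Z$ be its kernel.

The right $N$-invariant part $Z^N$ of $Z$ is $Z(A)$. Apply Lemma~\ref{lem:algebraic} to the maps from $B_A$ to the surfaces of the conjugates of $\Gamma_1$ defining $A$. It shows that $B_A$ is a finite cover of $\Cp$ with finitely many branch points. By (\ref{eq:homology}), $Z^N$ is finite dimensional.

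It follows that every $f$ with $\int f=0$ has a unique preimage $(\tau_kf)_k\in\bigoplus_k\mathcal{A}_k$ orthogonal to $Z$ in $\bigoplus_kL^2(G)$. Indeed, take a right $N$-invariant preimage and subtract its projection on $Z^N$; averaging over $N$ shows that the result is orthogonal to all of $Z$. By uniqueness, the maps $\tau_k$ are linear and commute with right translations.

For $f\in\mathcal{A}$ and a finite real chain $c$ of vertices or edges of $\Omega$, define the finite chain
\[
f\cdot c:=\int_Gf(g)\,g^{-1}c\,dg.
\]
Then $(L_kf)\cdot c=f\cdot(g_kc)$, and replacing $f(g)$ by $f(gh)$ replaces $f\cdot c$ by $h(f\cdot c)$. For a vertex $v$ let $\chi_v$ be the indicator function of $\{g:gv=o\}$, so that $\chi_v\cdot o=v$ and $\chi_{hv}(g)=\chi_v(gh)$. Choose a path $c_k$ from $o$ to $g_ko$, and put
\[
\theta(u,v):=\sum_k\big((L_k-1)^{-1}\tau_k(\chi_v-\chi_u)\big)\cdot c_k.
\]
This is a finite chain of edges, and for $h\in G$ and vertices $u,v,w$
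\[
\partial\theta(u,v)=v-u,\quad\theta(hu,hv)=h\theta(u,v),\quad\theta(u,v)+\theta(v,w)=\theta(u,w).
\]

There are finitely many orbits of edges. So there is $d$ such that, for adjacent $u,v$, the support of $\theta(u,v)$ lies within distance $d$ of $u$. By additivity, for arbitrary $u\ne v$ this support lies within distance $d$ of \textit{every} path from $u$ to $v$. As $\partial\theta(u,v)=v-u$, the support contains a path from $u$ to $v$, hence a vertex $w$ with $\mathrm{dist}(u,w)=\lfloor\mathrm{dist}(u,v)/2\rfloor$. Being within $d$ of any geodesic from $u$ to $v$, the vertex $w$ is within $2d+1$ of its midpoint. So we can take $C=3d+1$.
\end{proof}

Fix such a tree $T$. Each $\Gamma_i$ has finite orbits on $T$, so it fixes a vertex $v_i$.

\begin{lemma}\label{lem:edge}
The stabilizer $A$ of an edge $e$ of the geodesic $[v_i,v_j]$ is a disc subgroup.
\end{lemma}

\begin{proof}
Identify $\Gamma/A$ with the orbit of $e$. The formula
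\[
f'(g\Gamma_i):=\sum_{e'\in\Gamma_ie}f(ge')
\]
defines a $\Gamma$-equivariant map $\R[\Gamma/A]\to\R[\Gamma/\Gamma_i]$, because $A$ and $\Gamma_i$ are commensurable. It sends $Z(A)$ into $Z(\Gamma_i)=0$. So if $(f_k)\in Z(A)$ and $f_k(ge)\ne0$, then the support of $f_k$ contains another edge $ghe$, with $h\in\Gamma_i$. This edge is as far from $gv_i$ as $ge$ is, so it lies on the same side of $ge$ as $gv_i$. In the same way the support contains an edge on the other side of $ge$, that of $gv_j$. But a finite nonempty set of edges of a tree has a member with all the others on one side. Hence every $f_k$ vanishes.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

By Theorem~\ref{thm:criterion} we have $\rho\sim\sigma$. As in its proof, the other factors are partitioned into minimal relations. By Proposition~\ref{pro:minimal}, within each of these the terms of opposite signs can be paired so that (3) holds. In particular $k=l$. It remains to prove two facts about a minimal relation (\ref{eq:relation}).

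\smallskip
\textit{All its terms are equivalent under $\approx$.} Let $w_0,e_1,w_1,\ldots,e_n,w_n$ be the vertices and edges of $[v_i,v_j]$. Then
\[
\Gamma_i\subseteq\mathrm{Stab}(w_0)\supseteq\mathrm{Stab}(e_1)\subseteq\mathrm{Stab}(w_1)\supseteq\ldots\subseteq\mathrm{Stab}(w_n)\supseteq\Gamma_j.
\]
By Lemmas~\ref{lem:edge} and~\ref{lem:represent} all these groups are disc subgroups and represent distributions, and neighbours represent $\lambda$ and $\lambda\rhd\alpha$ in some order. Translations are of the form $\lambda\mapsto\lambda\rhd\delta_u$, so $\mu_i\approx\mu_j$.

\smallskip
\textit{If $\mu_1$ is reduced then $m=2$ and $\mu_1\sim\mu_2$.} By Lemma~\ref{lem:represent}, $\Gamma_1$ is maximal in $\mathcal{S}$, so it is the full stabilizer of every vertex which it fixes. We claim that whenever $\Gamma_j\ne\Gamma_1$ there is a disc subgroup $A_j$ with
\[
\Gamma_1\cap\Gamma_j\subseteq A_j\varsubsetneq\Gamma_1.
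\]
If $\Gamma_1$ fixes $v_j$, take $A_j:=\Gamma_j$. Otherwise take the stabilizer of the first edge of $[v_1,v_j]$ which is not fixed by $\Gamma_1$.

The maps $B_{A_j}\to B_{\Gamma_1}=\Cp$ are finite Blaschke products of degree at least $2$. Take a Jordan curve in $X_1^\circ$, through the base point, which encloses all their critical values. It permutes the fibre of each of these maps cyclically. So its class $\gamma\in\Gamma_1$ belongs to no $A_j$, and hence to no $\Gamma_j$ different from $\Gamma_1$. Evaluating (\ref{eq:indicator}) at $\gamma$ we find $j$ with $\Gamma_j=\Gamma_1$ and $\varepsilon_j=-\varepsilon_1$. Then $\mu_j\sim\mu_1$, and $m=2$ by minimality. \qed

\section{Three factors and examples}\label{sec:three}

Consider an annulus $Y=\{1/r<|t|<r\}$, $1<r<\infty$. Its conformal involutions are $a(t):=-t$ and the \textit{flips} $t\mapsto e^{\ii\vartheta}/t$. Take flips $b,c$ with $c\ne b,ab$, such that the dihedral group $D:=\langle a,b,c\rangle$ is finite. Its order is $4n$ with $n\ge2$.

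The quotient of $Y$ by a flip is an ellipse. Hence $Y/A$ is a disc for every subgroup $A\subseteq D$ containing a flip. Fix quotient maps $x_A:Y\to\Cp$ which have a pole at the boundary point $t=r$, all with the same residue. Then
\[
x_D=H_{\alpha_A}\circ x_A
\]
for a distribution $\alpha_A$ supported on $[D:A]$ points. Up to M\"obius maps, the $H_{\alpha_A}$ are the Chebyshev--Blaschke products of \cite{NW}. For a distribution $\lambda$, we say that the triples
\begin{equation}\label{eq:dihedral}
\begin{split}
&\big(\lambda\rhd\alpha_{\langle a,b\rangle},\ \lambda\rhd\alpha_{\langle c\rangle},\ \lambda\rhd\alpha_{\langle ac\rangle}\big),\\
&\big(\lambda\rhd\alpha_{\langle a,c\rangle},\ \lambda\rhd\alpha_{\langle b\rangle},\ \lambda\rhd\alpha_{\langle ab\rangle}\big)
\end{split}
\end{equation}
form a \textit{dihedral pair}. If $\lambda$ is a point mass or belongs to $\Mna$ then all six distributions belong to $\Mna$, by Remark~\ref{rem:copies}.

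\begin{proposition}\label{pro:dihedral}
The triples (\ref{eq:dihedral}) have the same free convolution up to translation, although no two of the six distributions are translations of each other.
\end{proposition}

\begin{proof}
The group $D$ acts freely on $\partial Y$. The function $x_A$ is real on $\partial Y$, its poles are the points $g(r)$, $g\in A$, and near each of them $x_A-x_D$ is bounded. Moreover
\[
\one_{\langle a,b\rangle}+\one_{\langle c\rangle}+\one_{\langle ac\rangle}=\one_{\langle a,c\rangle}+\one_{\langle b\rangle}+\one_{\langle ab\rangle}.
\]
So the corresponding signed sum of the $x_A$ has no pole, and it is a real constant. Near $r$ we have $x_A=K_{\alpha_A}\circ x_D$, and the first claim follows from (\ref{eq:K}). The second holds because $x_A-x_{A'}$ has a pole if $A\ne A'$.
\end{proof}

\begin{theorem}\label{thm:three}
Under the assumptions of Theorem~\ref{thm:main}, let $k\le3$. Then, up to order and translations, either $(\mu_i)$ and $(\nu_i)$ coincide, or $k=3$ and they form a dihedral pair.
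\end{theorem}

\begin{proof}
If they do not coincide, one of the minimal relations has $m=4$ or $m=6$ terms, and in it groups $\Gamma_i$ of opposite signs are distinct. By (\ref{eq:indicator}), a group which is maximal among the $\Gamma_i$ is the union of its intersections with the groups of the other sign, and these intersections are proper subgroups. No group is a union of two proper subgroups, so $m=6$. Write (\ref{eq:indicator}) as
\[
\one_{A_1}+\one_{A_2}+\one_{A_3}=\one_{C_1}+\one_{C_2}+\one_{C_3},
\]
with $A_1$ maximal.

We use Scorza's theorem \cite{Sco}: if a group is a union of three proper subgroups, then they have index $2$ and any two of them intersect in the same normal subgroup $N$, the quotient being the Klein four-group. Apply it to $A_1=\bigcup_j(A_1\cap C_j)$. Restricting our identity to $A_1$ we get $A_1\cap A_2=A_1\cap A_3=N$, so $N$ is the intersection of all six groups.

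Finite groups of automorphisms of a disc are cyclic, so $N$ is not a disc subgroup. Hence $A_2\ne N$, and some $C_j$, say $C_1$, is not contained in $A_1$. It is not contained in $A_2$ or $A_3$ either, since $C_1\cap A_1\ne N$. So the previous paragraph applies also to $C_1$, with the same $N$.

Now $A_2$ is contained neither in $C_2$ nor in $C_3$. Therefore either $A_2=A_2\cap C_1$, or Scorza's theorem applies to $A_2$. The analogous alternative holds for $A_3,C_2,C_3$. In particular $N$ is normal in all six groups, and so in $\Gamma$. If Scorza's theorem applies to $A_2$, then $C_2$ and $C_3$ meet $A_2\setminus N$ and are not contained in $A_1$. By symmetry, it applies either to all of $A_2,A_3,C_2,C_3$ or to none.

Suppose that it applies to all, and let $a_{ij}$ generate $(A_i\cap C_j)/N$. Each row and each column of $(a_{ij})$ consists of the three involutions of a four-group, so
\[
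a_{11}a_{21}a_{12}a_{22}=a_{33}=a_{11}a_{12}a_{21}a_{22}.
\]
Thus $a_{12}$ and $a_{21}$ commute, and by symmetry $\Gamma/N$ is abelian. Then the four-group $A_2/N$ acts faithfully on the disc $B_{A_1}$, which is impossible.

So there are involutions $a,b,c\in D:=\Gamma/N$, with $a$ central, such that modulo $N$ the $A_i$ are $\langle a,b\rangle,\langle c\rangle,\langle ac\rangle$ and the $C_j$ are $\langle a,c\rangle,\langle b\rangle,\langle ab\rangle$. The group $D$ acts on $Y:=B_N$. The discs $Y/\langle b\rangle$ and $Y/\langle ab\rangle$ are different double covers of the disc $Y/\langle a,b\rangle$. Each has one branch point, and these points are distinct. So their fibre product $Y$ is a double cover of a disc branched at two points, i.e. an annulus.

The involutions $b,ab,c,ac$ have disc quotients, so they are flips, and $a(t)=-t$. The rotation $bc$ preserves the nonconstant function $\zeta$, so $D$ is finite. Hence $\Gamma\in\mathcal{S}$, and it represents some $\lambda$ by Lemma~\ref{lem:represent}. The principal ray in $Y$ tends to a boundary point, which we can take to be $r$. The coordinates of Lemma~\ref{lem:represent} are then maps $x_A$ as above, and the six distributions are translations of those in (\ref{eq:dihedral}).
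\end{proof}

\begin{example}
Here is a solution which can be checked by hand. Let $\beta_{u,v}$ be the two-point distribution with $H(x)=x-v/(x-u)$, so that
\[
K_{\beta_{u,v}}(z)=\tfrac12\left(z+u+\sqrt{(z-u)^2+4v}\right).
\]
Then
\begin{multline*}
\beta_{0,16}\boxplus(\beta_{0,25}\rhd\beta_{3,4})\boxplus(\beta_{0,25}\rhd\beta_{-3,4})\\
=\beta_{0,25}\boxplus(\beta_{0,16}\rhd\beta_{0,16})\boxplus(\beta_{0,16}\rhd\beta_{0,1}).
\end{multline*}
Indeed, for large $z>0$ let $x,y>0$ satisfy $x-16/x=y-25/y=z$. By (\ref{eq:K}) the claim reduces to
\[
\sqrt{(y-3)^2+16}+\sqrt{(y+3)^2+16}=\sqrt{x^2+64}+\sqrt{x^2+4},
\]
and both sides have square $4xy+100$. By Theorem~\ref{thm:three} this is a dihedral pair, with $n=2$.
\end{example}

\begin{example}\label{ex:williams}
In Theorem~\ref{thm:main} the class $\Mna$ cannot be replaced by the class of all freely indecomposable distributions. For $\beta=(\delta_{-1}+\delta_1)/2$ the powers $\beta^{\boxplus t}$, $1\le t<2$, are indecomposable, see Williams~\cite{Wil}, while
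\[
\beta\boxplus\beta\boxplus\beta=\beta^{\boxplus3/2}\boxplus\beta^{\boxplus3/2}.
\]
By Theorems~\ref{thm:main} and~\ref{thm:three}, the left side is, up to translations, the only factorization of this distribution into finitely many elements of $\Mna$.
\end{example}

\end{document}
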